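\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{d_H}
\newcommand{\Pmds}{P_{\mathrm{MDS}}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{On the Minimal Dimension of Positional Encodings:\\
A Johnson--Lindenstrauss Theorem without the Context Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positional encoding gives each of the $n$ positions of a sequence a vector.
\citet{cirrincione} proposed that these vectors should reproduce the Hellinger
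distances between the token distributions found at the different positions.
Exact reproduction can take $n-1$ dimensions. Reproduction within a factor
$1\pm\varepsilon$ takes $O(\varepsilon^{-2}\log n)$, by the
Johnson--Lindenstrauss lemma. Both bounds grow with the context length, however
simple the corpus is.

This paper determines the required dimension, up to logarithmic factors at any
fixed accuracy, for every \emph{stationary} corpus, meaning one whose distances
depend only on the lag. The \emph{Minimal Dimension Theorem}
(Theorem~\ref{thm:main}) places it between $m/5$ and
$O(\varepsilon^{-2}m\log^7(m/\varepsilon))$, where $m$ is the doubling
dimension of the positional metric. Neither the context length nor the range of
the distances enters the bound. Multidimensional scaling and sinusoidal
encodings do not attain it: on a corpus with $m\le2$ they need $\Omega(n)$ and
$\Omega(\log n)$ dimensions respectively.

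The proof applies to translation-invariant metrics on all abelian groups. For
this class it answers the Lang--Plaut problem affirmatively, with distortion
$1+\varepsilon$ and nearly optimal dimension (Corollary~\ref{cor:groups}). For
arbitrary subsets of Hilbert space, a recent preprint gives a negative answer.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The width of a Transformer \citep{vaswani} is fixed, while the contexts on
which it is used keep growing. A theory of positional encodings should
therefore say how many coordinates position must occupy, and whether that
number has to grow with the context.

The framework of \citet{cirrincione} makes the question precise. A corpus
defines a metric on positions, and an encoding is judged by how well it
reproduces this metric. That paper builds an encoding $\Pmds$ by classical
multidimensional scaling (MDS) and takes the rank of the centred Gram matrix as
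the minimal dimension. It also argues heuristically that sinusoids are close to
optimal when distances depend only on the lag. This stationary case is the one
for which relative schemes such as RoPE \citep{su} and ALiBi \citep{press} are
designed, and it is the case treated here.

\paragraph{How many dimensions are necessary?}
At least $m/5$, where the doubling dimension $m$ counts, on a logarithmic
scale, the pieces into which a set of positions must be cut to halve its
diameter. This is a standard volume argument (Proposition~\ref{prop:lower}).

\paragraph{How many are sufficient?}
For a stationary corpus, volume is essentially the only obstruction. All
distances can be reproduced within a factor $1\pm\varepsilon$ in
$O(\varepsilon^{-2}m\log^7(m/\varepsilon))$ dimensions
(Theorem~\ref{thm:main}). No smoothness, monotonicity or spectral decay is
assumed.

\paragraph{Do the standard encodings reach this bound?}
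They do not (Proposition~\ref{prop:standard}). MDS discards the fine scales,
and a sinusoidal encoding spends new coordinates on every scale. The encoding
constructed here also uses sinusoids, but it writes each band of them in a
moving frame, perpendicular to the shape traced by the coarser bands. The same
coordinates can then serve any number of scales.

\paragraph{Relationship to earlier work.}
The lemma of \citet{jl} gives $O(\varepsilon^{-2}\log n)$ dimensions for any
$n$ points of a Hilbert space. \citet{langplaut} and \citet{gkl} asked whether
distortion and dimension can instead be bounded in terms of $m$ alone. A recent
preprint shows that they cannot \citep{openai}, so some further structure is
needed.

The general positive results change the metric to a \emph{snowflake}, that is,
to a power of the distance with exponent below one. This line begins with
\citet{assouad} and includes \citet{naorneiman} and the recent preprint
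\citep{improved}. Snowflakes of doubling Euclidean sets embed with distortion
$1+\varepsilon$ in a dimension that depends on $m$, $\varepsilon$ and the
exponent \citep{brs,gk}. The closest results are those of \citet{kahane} and
\citet{talagrand}, who approximate the particular stationary metrics
$|i-j|^{a}$, $0<a<1$, in bounded dimension. Theorem~\ref{thm:main} covers every
stationary Hilbert metric, without snowflaking. These are the screw lines of
\citet{vns}.

Adding oscillations along a normal frame is the idea of \citet{nash}, and
\citet{tao} used it to embed snowflakes of the Heisenberg group in bounded
dimension. Selecting few frequencies is related to the sparsification of Cayley
graphs \citep{kps,bklm}, where the bounds depend on the size of the group.
Other borrowed tools are credited where they are used.

\paragraph{Hierarchy of contributions.}
Section~\ref{sec:necessity} gives elementary lower bounds.
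Section~\ref{sec:theorem} states the main theorem and derives it from a
statement about abelian groups. Section~\ref{sec:construction} proves that
statement from two ingredients: a sparse choice of frequencies
(Proposition~\ref{prop:sparse}, proved in Appendix~\ref{app:sparse}) and the
reuse of coordinates across scales (Lemma~\ref{lem:fold}).

\section{Background and Notation}
\label{sec:background}

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may
change from line to line.

\paragraph{Positional distributions.}
Let $\mu_i$ be the distribution of the token at position $i\in\{1,\dots,n\}$.
The Hellinger distance is $\dH(\mu_i,\mu_j)=\|\sqrt{\mu_i}-\sqrt{\mu_j}\|$. It
is a Euclidean distance, so dimension is the only obstacle to reproducing it.
The encoding $\Pmds$ projects the centred vectors $\sqrt{\mu_i}$ orthogonally
onto their first $d$ principal axes. The $\mu_i$ are assumed not all equal.

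\paragraph{Stationary corpora.}
The corpus is \emph{stationary} if $\dH(\mu_i,\mu_j)$ depends only on $|i-j|$.
The Gram matrix of the unit vectors $\sqrt{\mu_i}$ is then positive
semidefinite and Toeplitz. By Carath\'eodory's theorem \citep{gs}, its entries
are Fourier coefficients of a finitely supported probability measure $\nu$ on
the circle. Hence
\begin{equation}
\label{eq:spectral}
\dH(\mu_j,\mu_{j+t})^2=\int|1-e^{\mathrm{i}\omega t}|^2\,d\nu(\omega).
\end{equation}
A \emph{sinusoidal encoding} is one of the form
$p_j=(\alpha_c\cos\omega_cj,\ \alpha_c\sin\omega_cj)_c$, with arbitrary
amplitudes $\alpha_c$ and frequencies $\omega_c\in[0,\pi]$.

\paragraph{Faithfulness and stress.}
An encoding $p_1,\dots,p_n\in\R^d$ is \emph{$\varepsilon$-faithful} if
\[
\bigl|\,\|p_i-p_j\|-\dH(\mu_i,\mu_j)\bigr|\le\varepsilon\,\dH(\mu_i,\mu_j)
\qquad\text{for all }i,j.
\]
The least $d$ for which one exists is written $d(\varepsilon)$. Faithfulness is
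equivalent to
\[
\sum_{i<j}w_{ij}\bigl(\|p_i-p_j\|-\dH(\mu_i,\mu_j)\bigr)^2
\le\varepsilon^2\sum_{i<j}w_{ij}\,\dH(\mu_i,\mu_j)^2
\]
for all weights $w_{ij}\ge0$. The stress of \citet{cirrincione} corresponds to
equal weights. That choice is much less demanding, because neighbouring
positions form a vanishing fraction of the pairs in a long context.

\paragraph{Doubling dimension.}
The \emph{doubling dimension} of a (pseudo)metric space is the least $m$ such
that every set of diameter $\Delta$ is covered by at most $2^m$ sets of
diameter at most $\Delta/2$. For a corpus, $1\le m\le\log_2n$.

\section{The Necessity of the Doubling Dimension}
\label{sec:necessity}

\begin{proposition}[Volume bound]
\label{prop:lower}
For every corpus and every $\varepsilon\le1/2$, $d(\varepsilon)\ge m/5$.
\end{proposition}

\begin{proof}
A $\frac12$-faithful encoding maps a set of diameter $\Delta$ into a ball of
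radius $3\Delta/2$. This ball is covered by $25^d$ balls of radius $\Delta/8$,
whose preimages have diameter at most $\Delta/2$. Thus $2^m\le25^d$.
\end{proof}

The standard constructions can be far from this bound. In the \emph{drifting
corpus}, $\mu_i$ is uniform on the tokens $i,\dots,i+n-1$, so that
$\dH(\mu_i,\mu_j)^2=2|i-j|/n$. It is stationary, and cutting an interval into
quarters shows that $m\le2$.

\begin{proposition}[Cost of the standard encodings]
\label{prop:standard}
On the drifting corpus, $\Pmds$ is $\frac12$-faithful only if $d\ge(n-1)/4$. A
$\frac12$-faithful sinusoidal encoding has at least $(\log_2n-12)/13$
frequencies.
\end{proposition}

\begin{proof}
The $n-1$ increments $\sqrt{\mu_{i+1}}-\sqrt{\mu_i}$ are orthogonal and of
equal length. The fractions of their squared lengths retained by a projection
of rank $d$ sum to at most $d$, and each must be at least $1/4$.

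For a faithful sinusoidal encoding,
$\psi(t)=\frac n2\sum_c\alpha_c^2|1-e^{\mathrm{i}\omega_ct}|^2$ lies in
$[t/4,9t/4]$ for $1\le t<n$. Let $T=2^{6+13k}$ with $k\ge0$ and $64T<n$.
Frequencies $\omega\le\pi/(64T)$ contribute at most
$(\pi/128)^2\psi(64T)<0.09\,T$ to $\psi(T)$. If $\omega\ge128\pi/T$, the mean
of $|1-e^{\mathrm{i}\omega t}|^2$ over $1\le t\le T/64$ is at least $1$. Such
frequencies therefore contribute at most $4\max_{t\le T/64}\psi(t)<0.15\,T$.
Since $\psi(T)\ge T/4$, some frequency lies in $(\pi/(64T),128\pi/T)$. These
intervals are disjoint for different $k$.
\end{proof}

\section{The Minimal Dimension Theorem}
\label{sec:theorem}

\begin{theorem}[Minimal Dimension Theorem]
\label{thm:main}
For every stationary corpus of doubling dimension $m$, of any length $n$, and
every $0<\varepsilon\le1/2$,
\[
\frac m5\ \le\ d(\varepsilon)\ \le\
C\,\frac{m}{\varepsilon^2}\,\log^7\frac m\varepsilon .
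\]
\end{theorem}

The upper bound is proved in a more general setting. A reader interested only
in corpora may take $G=\Z$ and $\chi(t)=e^{\mathrm{i}\omega t}$ throughout. All
sets of lags are then finite, and $\nu$ has finite support.

\paragraph{Setup.}
Let $G$ be a second countable locally compact abelian group, and let $W$ be a
compact symmetric neighbourhood of $0$, the \emph{window}. Let
$\rho\colon G\to[0,\infty)$ be continuous, symmetric and subadditive, with
$\rho(0)=0$. Put
\[
B(r)=\{t\in W:\rho(t)\le r\},\qquad LB=B+\dots+B\quad(L\text{ terms}).
\]
For a finite Borel measure $\nu$ on the characters of $G$, put
$D_\nu(t)=\int|1-\chi(t)|^2\,d\nu(\chi)$. Two hypotheses are made, with a
parameter $\kappa\ge2$.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item\label{H1}\textit{Bounded growth.} For all $r>0$ and all integers
$L\ge2$, the set $LB(r)$ is covered by at most $L^\kappa$ translates of
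$B(r/L)$.
\item\label{H2}\textit{Domination.} $D_\nu(t)\le\rho(t)^2$ for all $t\in G$.
\end{enumerate}

\begin{theorem}[General form]
\label{thm:general}
Assume \ref{H1} and \ref{H2}, and let $0<\varepsilon\le1/2$. For every finite
$X\subset G$ with $X-X\subset W$ there is a map $p\colon X\to\R^d$, with
$d\le C\varepsilon^{-2}\kappa\log^7(\kappa/\varepsilon)$, such that
\[
\bigl|\,\|p(x)-p(y)\|^2-D_\nu(x-y)\bigr|\le\varepsilon\,\rho(x-y)^2
\qquad\text{for all }x,y\in X.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:general}]
The lower bound is Proposition~\ref{prop:lower}. For the upper bound take
$G=\Z$, $X=\{1,\dots,n\}$, $W=\{t:|t|<n\}$, the measure $\nu$ of
\eqref{eq:spectral}, and $\rho=\sqrt{D_\nu}$. Only \ref{H1} needs checking.

The set $LB(r)$ has $\rho$-diameter at most $2Lr$ and is contained in $2L$
blocks of $n$ consecutive integers. Each block is isometric to $X$. After
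$\lceil\log_2(2L^2)\rceil$ halvings, the part of $LB(r)$ in one block is cut
into at most $(4L^2)^m\le L^{4m}$ pieces of diameter at most $r/L$. Differences
within a piece belong to $W$, so each piece lies in a translate of $B(r/L)$.
Thus \ref{H1} holds with $\kappa=4m+2$.
\end{proof}

\begin{corollary}[The Lang--Plaut problem for abelian groups]
\label{cor:groups}
Let $G$ be a nontrivial abelian group with a translation-invariant metric of
finite doubling dimension $m$. Suppose that $G$ embeds in a Hilbert space with
bi-Lipschitz distortion $K$, and put $m'=m\lceil\log_2(2K)\rceil$. For
$0<\varepsilon\le1/2$, $G$ embeds in $\R^d$ with distortion at most
$(1+\varepsilon)K$, where $d\le C\varepsilon^{-2}m'\log^7(m'/\varepsilon)$.
\end{corollary}

\begin{proof}
Let $F$ be the given embedding. As in \citet{amm}, define $\rho(t)^2$ as an
invariant mean over $x$ of $\|F(x+t)-F(x)\|^2$. Then $\rho(x-y)$ is an
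invariant Hilbert metric, within distortion $K$ of the given one, and its
doubling dimension is at most $m'$.

Replace $G$ by its completion. The doubling dimension at most doubles, and
closed balls are compact. Given a finite $X\subset G$, let $W$ be a closed ball
about $0$ containing $X-X$. Halving as above gives \ref{H1} with $\kappa=8m'$.
By the theorems of Schoenberg and Bochner, for each $\lambda>0$ there is a
finite measure $\nu$ with
\[
D_\nu=(1-e^{-\lambda\rho^2})/\lambda\le\rho^2 .
\]
Take $\lambda$ small and apply Theorem~\ref{thm:general} with $\varepsilon/8$.
The resulting map preserves the squared $\rho$-distances of $X$ within
$1\pm\varepsilon/4$, in a dimension independent of $X$. Assume $0\in X$,
normalise $p(0)=0$, and take a pointwise limit along an ultrafilter on the
finite sets $X$ directed by inclusion.
\end{proof}

\begin{remark}[Sharpness in $\varepsilon$]
Distributions with disjoint supports form a stationary corpus with all
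distances equal and $m=\log_2n$. For small $\varepsilon$ and large $n$, it
requires $\Omega(m/(\varepsilon^2\log(1/\varepsilon)))$ dimensions
\citep{alon}. As a function of $m$ and $\varepsilon$, the upper bound is
therefore optimal up to a power of $\log(m/\varepsilon)$.
\end{remark}

\begin{remark}[Relative attention biases]
The number $-\|p_i-p_j\|^2$ is the inner product of the query
$(2p_i,-\|p_i\|^2,-1)$ with the key $(p_j,1,\|p_j\|^2)$. Consider an attention
bias $-\rho(i-j)^2$, where $\rho$ is a Hilbert metric on $\Z$. This is the
conditionally positive definite family of \citet{chi}, which contains ALiBi. If
$\rho$ has finite doubling dimension, Corollary~\ref{cor:groups} realises the
bias within a factor $1\pm\varepsilon$, at all lags, with a fixed number of
query and key coordinates.
\end{remark}

\section{Construction of the Encoding}
\label{sec:construction}

It suffices to prove Theorem~\ref{thm:general} with error
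$O(\varepsilon)\rho^2$, for $\varepsilon$ below an absolute constant. Let
$\ell$ be the least positive integer with $2^\ell>(3\ell+1)^\kappa$, so that
$\ell=O(\kappa\log\kappa)$. Let $\Lambda$ be the least power of two above
$C_0(\kappa/\varepsilon)^5$, and put
\[
M=\bigl\lceil C_1\varepsilon^{-2}\kappa\log^7\Lambda\bigr\rceil,
\qquad r_j=\Lambda^{-j}\quad(j\in\Z).
\]
The absolute constant $C_1$ is fixed in Lemma~\ref{lem:sample}. The constant
$C_0$ is chosen afterwards, so that $\Lambda$ exceeds a large multiple of each
of $\ell^4$, $\varepsilon^{-4}$ and $M$.

Write $\theta_\chi(t)\in(-\pi,\pi]$ for the argument of $\chi(t)$. Then
$\frac2\pi|\theta_\chi|\le|1-\chi|\le|\theta_\chi|$ and
$|1-\chi|^2=\theta_\chi^2\,(1+O(\theta_\chi^2))$.

\subsection{Slow phases span few directions}

A character is \emph{flat} on a set if $|\theta_\chi|\le1/(2\ell)$ there.
Arbitrarily many characters may be flat on a ball, but their phases are
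linearly dependent. This is a variant of Freiman's dimension lemma
\citep{taovu}. Haar measure is denoted by $|\cdot|$.

\begin{lemma}[Local dimension]
\label{lem:local}
Let $B=B(r)$ with $r>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The array $(\theta_\chi(t))$, with $\chi$ flat on $B$ and $t\in B$, has
rank less than $\ell$.
\item There is $1\le L\le\ell$ with $|(L+1)B|\le2|LB|$. Hence, for $x$ uniform
on $LB$ and any $t\in B$, the law of $x+t$ has density at most $2$ with respect
to the uniform law on $(L+1)B$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \ref{H1}, $|LB|\le L^\kappa|B|$ for all $L$, and $0<|B|<\infty$.

(i) Suppose that $\ell$ flat phases $\theta_1,\dots,\theta_\ell$ are linearly
independent on $B$. Choose $t_1,\dots,t_\ell\in B$ maximising
$|\det(\theta_a(t_b))|$. By Cramer's rule there are linear combinations
$\varphi_a$ of these phases with $\varphi_a(t_b)=\delta_{ab}$ and
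$|\varphi_a|\le1$ on $B$. Since $(3\ell+1)/(2\ell)<\pi$, the phases, and hence
the $\varphi_a$, are additive on sums of at most $3\ell+1$ elements of $B$.

Let $A\subset\{1,\dots,\ell\}$. On $B+3\sum_{b\in A}t_b$, the function
$\varphi_a$ takes values in $[2,4]$ if $a\in A$ and in $[-1,1]$ otherwise.
These $2^\ell$ translates of $B$ are thus disjoint subsets of $(3\ell+1)B$,
contrary to the choice of $\ell$.

(ii) Otherwise $2^\ell|B|<|(\ell+1)B|\le(\ell+1)^\kappa|B|$, which again
contradicts the choice of $\ell$.
\end{proof}

\subsection{A sinusoidal encoding with few frequencies per scale}

\begin{proposition}[Sparse spectrum]
\label{prop:sparse}
In the setting of Theorem~\ref{thm:general}, there are finitely many characters
$\chi_c$ and amplitudes $\alpha_c>0$ such that
$D(t)=\sum_c\alpha_c^2|1-\chi_c(t)|^2$ satisfies:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $D\le2\rho^2$ on $W$, and $|D-D_\nu|\le C\varepsilon\rho^2$ on $X-X$;
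\item each interval $[r_i,r_{i-1})$ contains $\alpha_c$ for at most $5M$
indices $c$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sparse}. The number of occupied intervals is
not bounded, and Proposition~\ref{prop:standard} shows that it cannot be.

\subsection{Folding the scales into the same coordinates}

At a short lag, many coarse bands may each contribute a small increment. Only
the sum of the squares of these increments is controlled, so simply adding the
bands in common coordinates could distort the distance without bound. The next
lemma adds them so that Pythagoras' theorem remains approximately valid, with
an error independent of the number $J$ of bands.

\begin{lemma}[Folding]
\label{lem:fold}
Let $\eta>0$ be below a suitable absolute constant. Let $I$ be the disjoint
union of sets $I_1,\dots,I_J$, each of size at most $N$. Let positive numbers
$R_0,\dots,R_J$ and $(\alpha_c)_{c\in I}$ satisfy, for $1\le j\le J$,
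\begin{equation}
\label{eq:bands}
R_j\le\eta R_{j-1},\qquad \alpha_c\ge R_j\quad(c\in I_j),\qquad
\sum_{c\in I_j}\alpha_c^2\le\eta^2R_{j-1}^2 .
\end{equation}
Put $Q_j(s)=\sum_{i\le j}\sum_{c\in I_i}\alpha_c^2s_c^2$ for $s\in\R^I$. Let
$V_1\supset\dots\supset V_J$ be subspaces of $\R^I$ such that $Q_j$ has rank at
most $\ell$ on $V_j$. Then there is a map $f\colon\R^I\to\R^{\ell+2N}$, of
period $2\pi$ in each variable, such that
\begin{equation}
\label{eq:fold}
\|f(\omega+s)-f(\omega)\|^2
=\sum_{c\in I}\alpha_c^2|1-e^{\mathrm{i}s_c}|^2+O(\sqrt\eta\,\varrho^2)
\qquad\text{for all }\omega\in\R^I,
\end{equation}
whenever $\varrho>0$, $Q_J(s)\le9\varrho^2$, and $s\in V_j$ for every $j\ge1$
with $\sqrt\eta\,R_j\ge\varrho$.
\end{lemma}

\begin{proof}
Vectors are columns, $\top$ is the transpose without conjugation, and
$\partial_s$ is the derivative in the real direction $s$. Define seminorms by
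\[
a_j(s)^2=\sum_{c\in I_j}\alpha_c^2s_c^2,\qquad
b_j(s)^2=\sum_{i\le j}4^{i-j}a_i(s)^2,
\]
with $b_0=Q_0=0$ and $V_0=\R^I$. Then
\begin{equation}
\label{eq:b}
a_j\le b_j\le\sqrt{Q_j},\qquad b_{j-1}\le2b_j,\qquad
\sum_{i\le j}b_i^2\le\tfrac43Q_j .
\end{equation}
The tubes $\Omega_j=\{z\in\mathbb{C}^I:b_j(\operatorname{Im}z)<R_j\}$ satisfy
$\Omega_j\subset2\eta\,\Omega_{j-1}$. Let $\ell_j$ be the rank of $Q_j$ on
$V_j$, and let $d=\ell+2N$.

Matrix functions $U_j$ of size $d\times(d-\ell_j)$ are constructed inductively,
starting from $U_0=\mathrm{Id}$. They define
\[
f_0=0,\qquad f_j=f_{j-1}+U_{j-1}F_j,\qquad
F_j(z)=(\alpha_c\cos z_c,\ \alpha_c\sin z_c)_{c\in I_j},
\]
where $F_j$ is padded with zeros to length $d-\ell_{j-1}\ge2N$. The inductive
claims are:
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{Ia} $U_j$ is holomorphic on $\Omega_j$, periodic, real at real
points, and of operator norm at most $4$;
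\item\label{Ib} at real points, $U_j^\top U_j=\mathrm{Id}$, and
$U_j^\top\partial_sf_j=0$ for all $s\in V_j$.
\end{enumerate}
Assume that they hold for all indices below $j$.

\textit{Step 1: derivatives.}
Let $1\le i\le j$. Cauchy's estimate and \ref{Ia} give
\begin{equation}
\label{eq:dU}
\|\partial_sU_{i-1}\|\le8\,b_{i-1}(s)/R_{i-1}
\qquad\text{on }\tfrac12\Omega_{i-1}\supset2\Omega_i .
\end{equation}
On $2\Omega_i$, $|\operatorname{Im}z_c|<2$ for $c\in I_i$, because
$\alpha_c\ge R_i$. Hence $\|F_i\|\le C\eta R_{i-1}$ and
$\|\partial_sF_i\|\le Ca_i(s)$ there, and
\begin{equation}
\label{eq:increment}
\partial_sf_i=\partial_sf_{i-1}+U_{i-1}\partial_sF_i+e_i,\qquad
e_i=(\partial_sU_{i-1})F_i,\qquad \|e_i\|\le C\eta\,b_{i-1}(s).
\end{equation}
In particular $\|\partial_s(f_i-f_{i-1})\|\le Cb_i(s)$ on $2\Omega_i$. A second
application of Cauchy's estimate, summed over $i$, gives on $\Omega_j$
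\begin{equation}
\label{eq:second}
\|\partial_{s'}\partial_sf_j\|
\le C\sum_{i\le j}\frac{b_i(s)b_i(s')}{R_i}
\le C\,\frac{b_j(s)b_j(s')}{R_j}\sum_{i\le j}(4\eta)^{j-i}
\le C\,\frac{b_j(s)b_j(s')}{R_j}.
\end{equation}

\textit{Step 2: lengths of tangent vectors.}
Let $s\in V_j$ and $1\le i\le j$, and work at real points. Differentiating the
identity $U_{i-1}^\top\partial_sf_{i-1}=0$ in the direction $s$ gives
\[
\langle\partial_sf_{i-1},e_i\rangle
=-\langle\partial_s^2f_{i-1},U_{i-1}F_i\rangle=O(\eta\,b_{i-1}(s)^2),
\]
by \eqref{eq:second} and \eqref{eq:bands}. The first two terms on the right of
the identity in \eqref{eq:increment} are orthogonal, and the second has norm
$a_i(s)$. Therefore
\[
\|\partial_sf_i\|^2=\|\partial_sf_{i-1}\|^2+a_i(s)^2+O(\eta\,b_i(s)^2).
\]
The errors are quadratic in $b_i$, so \eqref{eq:b} allows them to be summed:
\begin{equation}
\label{eq:tangent}
\|\partial_sf_j\|^2=(1+O(\eta))\,Q_j(s)\qquad(s\in V_j).
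\end{equation}

\textit{Step 3: the next frame.}
For $i\in\{j-1,j\}$ choose $\ell_i$ vectors of $V_i$ that are orthonormal for
$Q_i$. Let $T_i$ be the matrix whose columns are the derivatives of $f_i$ in
these directions. If $Q_i(s)=0$, then $\partial_sf_i=0$ by Step~1. Thus, for
$s\in V_i$, one has $\partial_sf_i=T_iL_is$, where $L_i$ is a constant real
linear map with $\|L_is\|^2=Q_i(s)$.

By \ref{Ib} and \eqref{eq:tangent} at index $j-1$, the square matrix
$[T_{j-1},U_{j-1}]$ is within $O(\eta)$ of a real orthogonal matrix at each
real point. The same holds at each $z\in\Omega_j$. Indeed,
$b_{j-1}(\operatorname{Im}z)\le2\eta R_{j-1}$, so by \eqref{eq:dU} and
\eqref{eq:second} the matrix changes by $O(\eta)$ between $\operatorname{Re}z$
and $z$.

Write $\partial_sF_j(z)=\mathcal R(z)As$. Here $As=(0,\alpha_cs_c)_{c\in I_j}$,
padded with zeros, and $\mathcal R(z)$ rotates the plane of index $c$ through
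the angle $z_c$ and fixes the padding. On $\Omega_j$,
$\mathcal R^\top\mathcal R=\mathrm{Id}$ and $\|\mathcal R\|\le e$. Hence
\[
Y=[T_{j-1},\,U_{j-1}\mathcal R]\qquad\text{satisfies}\qquad
Y^\top Y=\mathrm{Id}+O(\eta),\quad\|Y\|\le3 .
\]
For $s\in V_j$, equation \eqref{eq:increment} now reads
$\partial_sf_j=Y(L_{j-1}s,As)+O(\eta\sqrt{Q_j(s)})$, and
$\|(L_{j-1}s,As)\|^2=Q_j(s)$. It follows that $T_j=YE+O(\eta)$ in operator
norm, for a constant real matrix $E$ with orthonormal columns. Complete $E$ to
a real orthogonal matrix $[E,E']$ and put
\[
Z=\bigl(\mathrm{Id}-T_j(T_j^\top T_j)^{-1}T_j^\top\bigr)YE',\qquad
U_j=Z(Z^\top Z)^{-1/2}.
\]
Since $T_j^\top T_j=\mathrm{Id}+O(\eta)$ and $T_j^\top YE'=O(\eta)$, one has
$Z=YE'+O(\eta)$ and $Z^\top Z=\mathrm{Id}+O(\eta)$. The inverse and the inverse
square root are therefore given on $\Omega_j$ by convergent power series with
real coefficients, and $\|U_j\|\le3+O(\eta)\le4$. This proves \ref{Ia}, and
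\ref{Ib} holds by construction. No constant depends on $j$, so the induction
closes.

\textit{Step 4: finite displacements.}
Let $f=f_J$, and let $s$ and $\varrho$ be as in the statement. Let $k\ge1$ be
the largest index with $\sqrt\eta R_k\ge\varrho$, or $k=0$ if there is none.
Bands beyond $J$ are read as empty. By \eqref{eq:second},
\[
f_k(\omega+s)-f_k(\omega)=\partial_sf_k(\omega)+O(\sqrt\eta\,\varrho).
\]
By \eqref{eq:dU}, the increment of $U_kF_{k+1}$ is
\[
U_k(\omega)\bigl(F_{k+1}(\omega+s)-F_{k+1}(\omega)\bigr)+O(\eta\varrho).
\]
The later bands have total norm at most $2\eta R_{k+1}\le2\sqrt\eta\,\varrho$.
The two main terms have norm $O(\varrho)$ and are orthogonal by \ref{Ib}. With
\eqref{eq:tangent}, this gives
\[
\|f(\omega+s)-f(\omega)\|^2
=Q_k(s)+\sum_{c\in I_{k+1}}\alpha_c^2|1-e^{\mathrm{i}s_c}|^2
+O(\sqrt\eta\,\varrho^2).
\]
In the first $k$ bands, $|s_c|\le3\varrho/R_k\le3\sqrt\eta$, so
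$s_c^2=(1+O(\eta))|1-e^{\mathrm{i}s_c}|^2$. The bands after $k+1$ contribute
$O(\eta\varrho^2)$ to the sum in \eqref{eq:fold}. This proves \eqref{eq:fold}.
\end{proof}

\subsection{Assembling the encoding}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take the characters of Proposition~\ref{prop:sparse}. Split them into two
classes, according to the parity of the index $i$ for which
$\alpha_c\in[r_i,r_{i-1})$. Fix one class. For suitable $i_0$ and $J$, it is the
union of the sets
\[
I_j=\{c:R_j\le\alpha_c<\Lambda R_j\},\qquad 1\le j\le J,
\qquad\text{where }R_j=r_{i_0+2j}.
\]
Since $M\le\Lambda$, the conditions \eqref{eq:bands} hold with $N=5M$ and
$\eta=3\Lambda^{-1/2}$.

Put $\theta(t)=(\theta_{\chi_c}(t))_{c\in I}$. By
Proposition~\ref{prop:sparse}(i), $Q_J(\theta(t))\le9\rho(t)^2$ on $W$. The
subspaces
\[
V_j=\operatorname{span}\{\theta(t):t\in B(\sqrt\eta\,R_j)\}
\]
decrease with $j$. On $B(\sqrt\eta R_j)$, the characters of the first $j$ bands
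have phases at most $3\sqrt\eta\le1/(2\ell)$ in absolute value. By
Lemma~\ref{lem:local}(i), $Q_j$ has rank at most $\ell$ on $V_j$.

Let $f$ be given by Lemma~\ref{lem:fold}, and encode $x$ by $f(\theta(x))$. For
$x,y\in X$ and $t=x-y$, one has $\theta(x)\equiv\theta(y)+\theta(t)$ modulo
$2\pi$. If $\rho(t)=0$, then $\theta(t)=0$ and the two images coincide.
Otherwise \eqref{eq:fold} applies with $s=\theta(t)$ and $\varrho=\rho(t)$.
Concatenating the encodings of the two classes gives
\[
\|p(x)-p(y)\|^2=D(t)+O(\sqrt\eta)\,\rho(t)^2=D_\nu(t)+O(\varepsilon)\,\rho(t)^2
\]
in dimension $2(\ell+10M)=O(\varepsilon^{-2}\kappa\log^7(\kappa/\varepsilon))$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

\paragraph{What has been established.}
For a stationary corpus and a fixed accuracy, the minimal dimension of a
positional encoding equals the doubling dimension, up to a polylogarithmic
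factor in that quantity. A family of stationary corpora of growing length thus
has faithful encodings of bounded width exactly when its doubling dimensions
are bounded. Table~\ref{tab:summary} compares the constructions.

\begin{table}[h]
\centering
\caption{Dimension of a $\frac12$-faithful encoding, in the worst case over
stationary corpora of length $n$ with $m\le2$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Encoding & Dimension & Source\\
\midrule
Classical MDS & $\Omega(n)$ & Proposition~\ref{prop:standard}\\
Sinusoidal, any amplitudes and frequencies & $\Omega(\log n)$ &
Proposition~\ref{prop:standard}\\
Folded sinusoids & $O(1)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Open problems.}
The power of the logarithm has not been optimised, and
$O(m/\varepsilon^2)$ dimensions may suffice. It is also natural to ask whether
Corollary~\ref{cor:groups} extends to non-abelian groups, where characters no
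longer describe all invariant Hilbert metrics.

\paragraph{Limitations.}
The results concern the existence of encodings. They make no claim about what
gradient descent finds or about downstream accuracy, and no experiments are
reported. The constants are not tuned for practical widths. If the distances of
a corpus are only within a factor $1\pm\gamma$ of those of a stationary corpus,
the encoding of the latter is $O(\varepsilon+\gamma)$-faithful for the former
when $\gamma\le1/2$. Nothing is claimed for corpora far from stationary.

\appendix
\section{Proof of the Sparse Spectrum Proposition}
\label{app:sparse}

The characters are first sorted into levels of controlled mass
(Lemma~\ref{lem:mass}). Each level is then replaced by $M$ atoms
(Lemma~\ref{lem:sample}). Finally, very small weights are rounded, so that the
amplitude of an atom nearly determines its level.

\subsection{Levels and their mass}

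Let $\Lip(\chi)$ be the least $\lambda\ge0$ with $|\theta_\chi|\le\lambda\rho$
on $W$, or $\infty$ if there is none.

One construction is used twice. Let $\Gamma$ be a Borel set of characters that
are flat on a ball $B$. By Lemma~\ref{lem:local}(i), the functions
$\chi\mapsto\theta_\chi(t)$, $t\in B$, span a space of dimension less than
$\ell$ on $\Gamma$. Take an orthonormal basis $(\psi_a)$ of its image in
$L^2(\nu|_\Gamma)$, and define the \emph{leverage}
$\operatorname{lev}=\sum_a\psi_a^2$. Then
$\int_\Gamma\operatorname{lev}\,d\nu\le\ell$. Outside a single null set, the
Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:lev}
\theta_\chi(t)^2\le\operatorname{lev}(\chi)
\int_\Gamma\theta_{\chi'}(t)^2\,d\nu(\chi')\qquad\text{for all }t\in B.
\end{equation}

\begin{lemma}[Fast characters have little mass]
\label{lem:mass}
For all $r>0$, $\nu\{\chi:\Lip(\chi)>1/r\}\le C\ell^4r^2$.
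\end{lemma}

\begin{proof}
If $\Lip(\chi)>1/r$, then $|\theta_\chi(t)|>\rho(t)/r$ for some $t\in W$, and
this $t$ lies in $B=B(\pi r)$. For almost every such $\chi$ that is flat on
$B$, \eqref{eq:lev} and \ref{H2} give
$\operatorname{lev}(\chi)\ge4/(\pi r)^2$. These characters have mass
$O(\ell r^2)$.

For the others, take $L$ from Lemma~\ref{lem:local}(ii), $x$ uniform on $LB$,
and $z$ uniform on $(L+1)B$. From
$|1-\chi(t)|\le|1-\chi(x)|+|1-\chi(x+t)|$ it follows that
\[
\sup_{t\in B}|1-\chi(t)|^2\le8\,\E|1-\chi(z)|^2 .
\]
The $\nu$-integral of the right side is at most
$8\,\E\rho(z)^2=O(\ell^2r^2)$. The left side is at least $(\pi\ell)^{-2}$ when
$\chi$ is not flat on $B$. Markov's inequality completes the proof.
\end{proof}

\emph{Level} $j$ is the set
$\Gamma_j=\{\chi:1/r_{j-1}<\Lip(\chi)\le1/r_j\}$, and $\nu_j$ is the
restriction of $\nu$ to it. By Lemma~\ref{lem:mass}, $\nu_j$ has mass at most
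$\Lambda^3r_j^2$, and the characters with $\Lip=\infty$ have mass zero. Those
with $\Lip=0$ do not contribute to $D_\nu$ on $W$. For a measure $\xi$, write
$q_\xi(t)=\int\theta_\chi(t)^2\,d\xi(\chi)$.

\subsection{Sampling one level}

\begin{lemma}[Sampling]
\label{lem:sample}
For each $j$ there is a positive measure $\nu_j'$ on at most $M$ characters of
$\Gamma_j$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item its mass is at most $\Lambda^4r_j^2$;
\item $|q_{\nu_j'}-q_{\nu_j}|\le\varepsilon\,q_{\nu_j}$ on $B(r_{j+1})$;
\item $|D_{\nu_j'}(t)-D_{\nu_j}(t)|\le\varepsilon\rho(t)^2$ for all $t\in W$
with $r_{j+1}\le\rho(t)\le r_{j-3}$.
\end{enumerate}
\end{lemma}

The proof follows the chaining scheme of \citet{rv}. The entropy bound adapts
the Gaussian shift proof of the dual Sudakov inequality \citep{lt}. That proof
relies on linear structure, which is replaced here by an estimation problem
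whose difficulty is nearly the same at every lag.

\begin{proof}
Rescale $\rho$ and $\nu$ so that $r_j=1$, and assume $\nu_j\ne0$. View
$\mathcal H=L^2(\nu_j;\mathbb C)$ as a real Hilbert space, and let
$v(x)\in\mathcal H$ be the function $\chi\mapsto\chi(x)$. Then
$\langle v(x),v(y)\rangle$ depends only on $x-y$, and
$\|v(x)-v(y)\|\le\rho(x-y)$.

Apply Lemma~\ref{lem:local}(ii) to $B^*=B(\Lambda^3)$, and put $S=LB^*$ and
$S'=(L+1)B^*$. Since $S'\subset\Lambda^6B^*$, hypothesis \ref{H1} gives a set
$\mathcal N\subset G$ of at most $\Lambda^{6\kappa}$ points such that every
point of $S'$ is within $\rho$-distance $\Lambda^{-3}$ of $\mathcal N$.

\textit{Step 1: an estimation problem.}
Let $\sigma\in[\Lambda^{-3},\Lambda^3]$ be a power of two, and let $g$ be
standard Gaussian white noise on $\mathcal H$. For $z\in S'$, let $\hat z$
maximise $\langle v(z)+\sigma g,\,v(z')\rangle$ over $z'\in\mathcal N$, with
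ties broken by a fixed order.

Some $z_0\in\mathcal N$ has $\|v(z_0)-v(z)\|\le\sigma$. Suppose that
$u=\|v(z')-v(z)\|\ge2\sigma$. The score of $z_0$ minus that of $z'$ is
Gaussian, with mean at least $3u^2/8$ and standard deviation at most
$3\sigma u/2$. So $\hat z=z'$ has probability at most
$e^{-u^2/(32\sigma^2)}$. A union bound gives
$\E\|v(\hat z)-v(z)\|^2\le C\sigma^2\kappa\log\Lambda$. With $z$ uniform on
$S'$, define
\[
e_\sigma(\chi)=\E|\chi(\hat z)-\chi(z)|^2,\qquad\text{so that}\qquad
\int e_\sigma\,d\nu_j\le C\sigma^2\kappa\log\Lambda .
\]

Now fix $t\in B^*$ and observe $y=v(t)+\sigma g$. Draw $x$ uniformly from $S$,
maximise $\langle y,v(z'-x)\rangle$ over $z'\in\mathcal N$, and let $\hat t$ be
the maximiser minus $x$. Given $x$, the scores have the same joint law as in
the previous problem with $z=x+t$. By Lemma~\ref{lem:local}(ii),
\begin{equation}
\label{eq:uniform}
\E|\chi(\hat t)-\chi(t)|^2\le2e_\sigma(\chi)
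\qquad\text{for every }t\in B^*\text{ and every }\chi .
\end{equation}

\textit{Step 2: the sample.}
The characters of $\Gamma_j$ are flat on $B(1/\Lambda)$. With the corresponding
leverage, put
\[
\tau=\Lambda^{-3}+\operatorname{lev}+\sum_\sigma\frac{e_\sigma}{\sigma^2},
\qquad A=\int\tau\,d\nu_j\le C\kappa\log^2\Lambda .
\]
Draw $\chi_1,\dots,\chi_M$ independently from $\tau\nu_j/A$, and let $\nu_j'$
give weight $A/(M\tau(\chi_c))$ to $\chi_c$. Its mass is at most
$A\Lambda^3\le\Lambda^4$, which is (i).

The random vectors $\sqrt{A/\tau(\chi_c)}\,(\psi_a(\chi_c))_a$ have identity
second-moment matrix, dimension less than $\ell$, and squared norm at most $A$.
Since $M\ge C\varepsilon^{-2}A\log(2\ell)$, the matrix Chernoff inequality
\citep{tropp} shows that their empirical second-moment matrix is within
$\varepsilon$ of the identity with probability at least $0.9$. This gives (ii).

\textit{Step 3: entropy.}
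Condition on the sample, and define the pseudometric
\[
\delta(t,t')=\max_{c\le M}\frac{|\chi_c(t)-\chi_c(t')|}{\sqrt{\tau(\chi_c)}}
\le2\Lambda^{3/2}.
\]
Let $r\in[\Lambda^{-1},\Lambda^3]$ be a power of two, and let $n_r(u)$ be the
number of $\delta$-balls of radius $u$ needed to cover $B(r)$.

For $t\in B(r)$, let $\mathbb P_t$ be the law of $k=\lceil C\log\Lambda\rceil$
independent copies of the pair $(x,y)$ of Step~1. Let $\mathcal E_t$ be the
event that, for each $c$, more than half of the $k$ resulting estimates satisfy
\[
|\chi_c(\hat t)-\chi_c(t)|\le3\sigma\sqrt{\tau(\chi_c)} .
\]
By \eqref{eq:uniform}, each such inequality fails with
$\mathbb P_t$-probability at most $2/9$. Hoeffding's inequality and
$M\le\Lambda$ give $\mathbb P_t(\mathcal E_t)\ge0.9$. The likelihood ratio
$d\mathbb P_t/d\mathbb P_0$ has second moment
$\exp(k\|v(t)-v(0)\|^2/\sigma^2)$ under $\mathbb P_0$. By Cauchy--Schwarz,
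\[
\mathbb P_0(\mathcal E_t)\ge0.81\,e^{-kr^2/\sigma^2}.
\]
If $\delta(t,t')>6\sigma$, then $\mathcal E_t$ and $\mathcal E_{t'}$ are
disjoint, because two majorities intersect. Taking a maximal separated set
gives $0.81\,n_r(6\sigma)\le e^{kr^2/\sigma^2}$. Since $0.81a\ge\sqrt a$ for
$a\ge2$, it follows that $\log n_r(6\sigma)\le2kr^2/\sigma^2$.

This bounds $n_r(u)$ for $6\Lambda^{-3}\le u\le2\Lambda^{3/2}$. For smaller
$u$, covering each of the $M$ coordinates separately gives
$n_r(u)\le(C\Lambda^{3/2}/u)^M$. Therefore
\begin{equation}
\label{eq:entropy}
\int_0^\infty\sqrt{\log n_r(u)}\,du
\le C\Lambda^{-3}\sqrt{M\log\Lambda}+Cr\log^{3/2}\Lambda
\le Cr\log^{3/2}\Lambda .
\end{equation}

\textit{Step 4: chaining.}
Put $h_c(t)=|1-\chi_c(t)|/\sqrt{\tau(\chi_c)}$. Then
$D_{\nu_j'}(t)=\frac AM\sum_ch_c(t)^2$, with expectation $D_{\nu_j}(t)$. Let
$\Delta_r=\sup_{B(r)}|D_{\nu_j'}-D_{\nu_j}|$. Symmetrisation with independent
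random signs $\epsilon_c$ gives
\[
\E\Delta_r\le\frac{2A}{M}\,
\E\sup_{t\in B(r)}\Bigl|\sum_c\epsilon_ch_c(t)^2\Bigr| .
\]
The process on the right vanishes at $t=0$. For $t,t'\in B(r)$,
\[
\Bigl(\sum_c\bigl(h_c(t)^2-h_c(t')^2\bigr)^2\Bigr)^{1/2}
\le2\,\delta(t,t')\sqrt{\tfrac MA\,(r^2+\Delta_r)} .
\]
Dudley's entropy bound \citep{lt}, \eqref{eq:entropy} and Jensen's inequality
now yield
\[
\E\Delta_r\le\beta\,r\sqrt{r^2+\E\Delta_r},\qquad
\beta=C\sqrt{\frac{A\log^3\Lambda}{M}}
\le\frac{C\varepsilon}{\sqrt{C_1}\,\log\Lambda}.
\]
For $\beta\le1$ this implies $\E\Delta_r\le2\beta r^2$. There are
$O(\log\Lambda)$ values of $r$. If $C_1$ is large, Markov's inequality shows
that $\Delta_r\le\varepsilon r^2/4$ for all of them, with probability at least
$0.9$. Choosing $r\in[\rho(t),2\rho(t))$ gives (iii). Thus (i)--(iii) hold
together with positive probability.
\end{proof}

\subsection{Rounding across levels}

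The last step uses the floating-variable method of \citet{bg}.

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Since $X-X$ is finite, all but a finite range of levels can be discarded while
changing $D_\nu$ by at most $\varepsilon\rho^2$ on $X-X$. Assume this done. It
then suffices to prove (ii), together with $|D-D_\nu|\le C\varepsilon\rho^2$ on
all of $W$. Replace each $\nu_j$ by the measure $\nu_j'$ of
Lemma~\ref{lem:sample}.

\textit{The rounding.}
Call an atom of level $i$ \emph{floating} if its weight lies strictly between
$0$ and $r_{i+2}^2$. The levels are processed in increasing order. At stage
$j$, all characters of level at most $j$ are flat on $B(r_{j+1})$. By
Lemma~\ref{lem:local}(i), their squared phases $\theta_\chi^2$ span a space of
dimension at most $\ell^2$ on that ball. While more than $\ell^2$ atoms of
these levels float, move their weights along a linear dependence until one
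weight reaches an endpoint. Weights that are not floating are never changed.
After the last stage, set the remaining floating weights to zero.

Each move at stage $j$ preserves the weighted sum of the $\theta_\chi^2$ on
$B(r_{j+1})$, and these balls decrease. So after stage $j$, the weighted sum
over levels at most $j$ still has its initial value on $B(r_{j+1})$. At most
$\ell^2$ of its weights change later. Changing one of level $i$ alters the sum
at $t$ by at most $r_{i+2}^2\rho(t)^2/r_i^2$. Hence, for every $j$, the rounding
changes the sum over levels at most $j$ by at most
\begin{equation}
\label{eq:round}
\ell^2\Lambda^{-4}\rho(t)^2\qquad\text{for }t\in B(r_{j+1}).
\end{equation}

Let $\chi_c$ be the surviving atoms, with weights $\alpha_c^2$. An atom of
level $i$ has $r_{i+2}\le\alpha_c\le r_{i-2}$, by the rounding and
Lemma~\ref{lem:sample}(i). Each interval in (ii) thus receives atoms from at
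most five levels, which proves (ii).

\textit{The error.}
Let $t\in W$. If $\rho(t)=0$, then $D(t)=D_\nu(t)=0$, because every $\chi_c$
has finite Lipschitz constant. Otherwise choose $j$ with
$r_{j+2}<\rho(t)\le r_{j+1}$. The levels fall into three groups.
\begin{itemize}
\item For levels $i\le j$, $|\theta_\chi(t)|\le1/\Lambda$, so $|1-\chi(t)|^2$
and $\theta_\chi(t)^2$ agree within a factor $1+O(\Lambda^{-2})$. By
Lemma~\ref{lem:sample}(ii), sampling changes their total by
$O(\varepsilon)\sum_{i\le j}q_{\nu_i}(t)=O(\varepsilon)\rho(t)^2$. The effect
of rounding is bounded by \eqref{eq:round}.
\item For the four levels $j+1,\dots,j+4$, Lemma~\ref{lem:sample}(iii) bounds
the total sampling error by $4\varepsilon\rho(t)^2$.
\item The levels $i\ge j+5$ have total mass
$O(r_{j+3}^2)=O(\Lambda^{-2})\rho(t)^2$, both before and after sampling.
\end{itemize}
Finally, rounding the levels $i>j$ changes $D(t)$ by at most
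$\sum_{i>j}4Mr_{i+2}^2\le8\Lambda^{-1}\rho(t)^2$. The sum of these errors is
$O(\varepsilon)\rho(t)^2$. With \ref{H2} and $\varepsilon$ small, this also
gives $D\le2\rho^2$ on $W$, and (i) follows.
\end{proof}

\end{document}
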